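# Nearest-Neighbor Jackknife Estimators of Weighted Average Derivatives

Claude

*Autonomous unpublished manuscript*

Kernel estimators of weighted average derivatives acquire a bias when few observations fall within a bandwidth. This article asks whether that bias is an unavoidable cost of a noisy first step, and shows that it is not. The setting has $d\ge3$ covariates, a compactly supported weight, a continuously differentiable regression function, and a covariate density that is positive and $\alpha$-Hölder ($\alpha>1$) near the support of the weight. If windows have a common radius of order $n^{-1/d}$, generalized jackknives built from compactly supported nonnegative kernels are inconsistent in general. If every window instead holds the same number of observations, the small bandwidth bias vanishes at all orders. A generalized jackknife with smooth weights on the first $k$ neighbors is asymptotically normal about its mean for every sequence $k=o(n)$. So centered, it is asymptotically linear with the efficient influence function if and only if $k/n^{2/(d+2)}\to\infty$. Given more than two bounded conditional moments, one variance estimator with no further tuning parameter is consistent over the whole range of $k$. If also $\alpha>d/2-1$, then $\lfloor(d+2)/4\rfloor$ neighbors yield valid confidence sets of diameter of order $n^{1/d-1/2}$, although the variance of the first step diverges. In dimensions three to five, this is a single neighbor.

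KEY WORDS: Nonlinearity bias; Score estimation; Small bandwidth asymptotics; Variance estimation.

## 1. INTRODUCTION

Classical theory for two-step semiparametric estimators asks the first step to converge faster than $n^{-1/4}$. Cattaneo, Crump, and Jansson (2013; henceforth CCJ) studied what happens to a kernel estimator of the weighted average derivative when the bandwidth $b_n$ is too small for this. They found a bias of order $1/(nb_n^d)$, which persists when each observation is left out of its own density estimate. They attributed it to the variance of the first step passing through a nonlinear functional, and removed it by generalized jackknifing. Their expansion still needs an accurate first step: the expected number of observations per window must grow faster than $n^{(d+2)/(3d+2)}$.

CCJ's formula has a feature that suggests a different diagnosis. The bias acts as if the score of the density $f$ at $x$ were mismeasured by a relative amount proportional to $1/(nb_n^df(x))$, the reciprocal of the expected count in the window at $x$. If that count were the same everywhere, the distortion would be a known constant. So is the bias caused by windows holding *few* observations, or by their holding *unequal* numbers of them? And if the counts are equalized, how small can they be?

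We answer these questions for $d\ge3$, under CCJ's fixed trimming condition and with only one derivative of the regression function.

First, we separate the two explanations. For a class of local rules with a common window radius of order $n^{-1/d}$, the score is distorted by an analytic function of the local count. No generalized jackknife within the class removes the distortion. In contrast, plugging in the nearest-neighbor density estimator leaves only smoothing bias, even with one neighbor.

Second, we give a distribution theory for generalized jackknife combinations of the first $k$ neighbors. It covers every sequence $k=o(n)$, including bounded ones. Smoothing bias aside, the estimator has the efficient asymptotically linear representation exactly when the estimated score is consistent in mean square. No rate of convergence is required.

Third, when the outcome has more than two bounded conditional moments, we construct a standard error that is valid for all such $k$. It corrects the ordinary jackknife variance by sums over pairs and triples of neighbors, and needs no estimate of the regression function.

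The simplest consequence concerns the estimator

$$\hat\theta_n(1)=\frac1n\sum_{i=1}^n y_i\left[-\nabla w(x_i)+d\,w(x_i)\frac{x_i-x_{i(1)}}{\|x_i-x_{i(1)}\|^2}\right],$$

where $w$ is the weight function and $x_{i(1)}$ is the observation closest to $x_i$. It has no tuning parameter, and its estimated score has variance of order $n^{2/d}$. Nevertheless, for $d\in\{3,4,5\}$ and a twice continuously differentiable density, it is consistent and its $t$-statistics are asymptotically standard normal.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A, and Appendix B contains a law of large numbers used in them.

### 1.1 Related Literature

Average derivatives were introduced by Stoker (1986), and their efficiency theory is due to Newey and Stoker (1993). Cattaneo and Jansson (2018) and Choi and Yang (2020) extended CCJ's analysis to general two-step estimators, using bootstrap, jackknife, and analytic corrections. That work expands around a consistent first step; Choi and Yang require convergence faster than $n^{-1/6}$. Inconsistent first steps are allowed by Cattaneo, Crump, and Jansson (2014) for the *density-weighted* average derivative; see also Cattaneo et al. (2023). Their estimator is a second-order U-statistic, and the nonlinearity bias does not arise.

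Higher-order influence functions (Robins et al. 2008) and cross-fitting (Newey and Robins 2018) are other ways to weaken first-step requirements. The average derivative in the latter article integrates the gradient against a known function, so the density is not part of the estimand. We know of no earlier inference result for CCJ's estimand that permits both an inconsistent score estimator and a regression function with only one derivative.

Several ingredients are borrowed. That the logarithm of a nearest-neighbor density estimate has a distribution-free leading bias is the idea behind the entropy estimator of Kozachenko and Leonenko (1987). Delattre and Fournier (2017) and Berrett, Samworth, and Yuan (2019) reduced its smoothing bias by extrapolation. Our Theorem 2 and the constraints (5) are the gradient counterparts of Lemma 3 and the weight constraints of Berrett et al. The distribution theory is different, because differentiation makes the summands diverge. With bounded $k$, the leading stochastic term is not an average of the influence function at all.

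Neighbors have been used to estimate density gradients since Fukunaga and Hostetler (1975), and recently to estimate the outer product of the score (Hofmeyr 2026). Ausset, Clémençon, and Portier (2020) and Bong and Lee (2023) used them to differentiate the regression function directly. Inference with a fixed number of neighbors has a precedent in matching (Abadie and Imbens 2006).

Our normal approximation is a version of Stein's method in the spirit of Chatterjee (2008) and Last, Molchanov, and Schulte (2024). Lemma A-4 is a fixed-sample-size form of the isometry for the Kabanov–Skorohod integrals studied in the latter article. The pair correction in our variance estimator extends that of Cattaneo, Crump, and Jansson (2014), which goes back to Efron and Stein (1981). Leave-three-out variance estimators were used in linear regression by Anatolyev and Sølvsten (2023).

## 2. PRELIMINARIES

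### 2.1 Model and Estimand

The data $z_i=(y_i,x_i')'$, $i=1,\dots,n$, are a random sample, where $y$ is scalar and $x\in\mathbb R^d$ has density $f$. Write $g(x)=\mathbb E[y|x]$, $\sigma^2(x)=\mathbb V[y|x]$, and $e=fg$. For a known weight $w$, the estimand is
$$\theta=\mathbb E[w(x)\nabla g(x)].$$
Let $\ell=-\nabla f/f$ and $s=-\nabla w+w\ell$. The efficient influence function of Newey and Stoker (1993) and its variance are
$$\psi(z)=w(x)\nabla g(x)-\theta+[y-g(x)]s(x),\qquad \Sigma=\mathbb E[\psi(z)\psi(z)'].$$
We call a function $\alpha$-Hölder if its derivatives up to order $\lceil\alpha\rceil-1$ are bounded and those of that order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$.

*Assumption 1.*

(a) $d\ge3$, and $w$ is continuously differentiable with compact support $\mathcal W$.

(b) $f$ is bounded. On an open neighborhood of $\mathcal W$, $f$ is positive and $\alpha$-Hölder for some $\alpha>1$, and $g$ is continuously differentiable.

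(c) $\sup_{x\in\mathcal W}\mathbb E[|y|^S|x]<\infty$ for some $S\ge2$.

(d) $\Sigma$ is positive definite and $\mathbb E[w(x)^2\sigma^2(x)]>0$.

Under Assumption 1, integration by parts gives $\theta=\mathbb E[ys(x)]$.

### 2.2 Estimators and Known Results

All estimators below have the form
$$\frac1n\sum_{i=1}^n y_i\big[-\nabla w(x_i)+w(x_i)\hat\ell_i\big],\tag{1}$$
where $\hat\ell_i$ estimates $\ell(x_i)$. CCJ take $\hat\ell_i=-\nabla\hat f(x_i)/\hat f(x_i)$, with $\hat f$ a kernel density estimator. Suppose the kernel has order $P$, the density has $P+1$ derivatives, and the common bandwidth satisfies
$$nb_n^{2P}\to0,\qquad nb_n^{3d/2+1}/(\log n)^{3/2}\to\infty.\tag{2}$$
Under their regularity conditions, CCJ's Theorem 2 shows that the estimation error is
$$\frac1n\sum_{i=1}^n\psi(z_i)+\frac1{nb_n^d}\left\{C_K\,\mathbb E\left[\frac{y\,w(x)\ell(x)}{f(x)}\right]+o(1)\right\}+o_p(n^{-1/2}),\tag{3}$$
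where $C_K$ depends only on the kernel. Their Theorem 3 removes the middle term by combining several bandwidths. Condition (2) can be met only if $f$ has more than $(3d+6)/4$ derivatives.

We instead let the window at $x$ extend to the $m$th nearest observation, at distance $R_m(x)$. With the uniform kernel, $\hat f(x)$ is then proportional to $R_m(x)^{-d}$ (Loftsgaarden and Quesenberry 1965). Leave out observation $i$, and let $x_{i(m)}$ be its $m$th nearest neighbor. The estimated score $-\nabla\hat f/\hat f$ at $x_i$ is
$$\hat\ell_i(m)=d\,\frac{x_i-x_{i(m)}}{\|x_i-x_{i(m)}\|^2}.$$
Let $\hat\theta_n(m)$ be (1) with this choice. The associated generalized jackknife estimator is
$$\tilde\theta_n=\sum_{m=1}^k\omega_m\hat\theta_n(m),$$
where $k$ and the weights are nonrandom and may depend on $n$. We set $\omega_m=0$ for $m>k$.

*Assumption 2.* (a) $k\ge1$ and $k/n\to0$. (b) $\sum_m\omega_m=1$. (c) For some $C$ not depending on $n$, $\sum_{m\ge1}|\omega_{m+2}-2\omega_{m+1}+\omega_m|\le C/k^2$.

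For bounded $k$, part (c) says only that the weights are bounded. Two sequences will recur:
$$h_n=\left(\frac kn\right)^{1/d},\qquad \tau_n=\frac1{kh_n^2}=\frac{n^{2/d}}{k^{1+2/d}}.$$
The first is the effective bandwidth. The second measures the noise in the estimated score $\sum_m\omega_m\hat\ell_i(m)$. By Lemma A-1, that score is consistent in mean square on $\mathcal W$ if and only if $\tau_n\to0$.

## 3. THEORETICAL RESULTS

### 3.1 Bias: Common Radius versus Common Count

We first show what goes wrong with a common radius. Consider score estimators of the form
$$\hat\ell_i=b_n^{-1}\Lambda\big(\{(x_j-x_i)/b_n:\ j\ne i,\ \|x_j-x_i\|\le b_n\}\big).\tag{4}$$
Here $\Lambda$ is a fixed measurable map from finite subsets $\mathcal U$ of the unit ball to $\mathbb R^d$, with $\Lambda(-\mathcal U)=-\Lambda(\mathcal U)$ and $\|\Lambda(\mathcal U)\|\le C|\mathcal U|$.

CCJ's estimator has this form when $K$ is even, nonnegative, continuously differentiable, supported on the unit ball, and positive at zero:
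$$\Lambda(\mathcal U)=\frac{\sum_{u\in\mathcal U}\nabla K(u)}{K(0)+\sum_{u\in\mathcal U}K(u)}.$$
So does any generalized jackknife of it with fixed constants, with $b_n$ the largest bandwidth. Compactly supported higher-order kernels are covered if the denominator is floored at a positive constant.

**Theorem 1.** *Suppose Assumption 1 holds, $\hat\ell_i$ is given by (4), and $nb_n^d\to\lambda\in(0,\infty)$. Then the estimator (1) converges in probability to*
$$\theta+\mathbb E\big[y\,w(x)\{A(\lambda f(x))-I_d\}\ell(x)\big],$$
*where $A$ is an entire matrix function that depends only on $\Lambda$ and has $A(0)=0$. Unless $w\nabla f$ vanishes identically, there is an infinitely differentiable $g$ for which this limit differs from $\theta$.*

Windows of the same order of size behave very differently when their counts are equal.

**Theorem 2.** *Suppose Assumption 1 holds. There are vectors $\mathcal B_\nu$ and a constant $C$ such that, for all $1\le m<n$,*
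$$\left\|\mathbb E[\hat\theta_n(m)]-\theta-\sum_{1\le\nu<\alpha/2}\frac{\Gamma(m+2\nu/d)\,\Gamma(n)}{\Gamma(m)\,\Gamma(n+2\nu/d)}\,\mathcal B_\nu\right\|\le C\left(\frac mn\right)^{\alpha/d}.$$
*If $\alpha>2$ and $V_d$ is the volume of the unit ball, then*
$$\mathcal B_1=\frac{V_d^{-2/d}}{2(d+2)}\int_{\mathcal W}\nabla(we)\,\frac{\operatorname{tr}\nabla^2f}{f^{1+2/d}}\,dx.$$

The count $m$ plays the role of $nb_n^d$. An analog of the middle term of (3) would therefore be of order $1/m$. No such term appears, at any order. Each term in Theorem 2 is of the order of a positive power of $m/n$, so it is a smoothing bias and is smallest at $m=1$.

We say that the weights have *order* $J\ge0$ if
$$\sum_{m=1}^k\omega_m\frac{\Gamma(m+2\nu/d)}{\Gamma(m)}=0,\qquad \nu=1,\dots,J.\tag{5}$$
Assumption 2(c) bounds $\sum_m|\omega_m|$. For weights of order $J$, Theorem 2 thus gives
$$\mathbb E[\tilde\theta_n]-\theta=O(h_n^P),\qquad P=\min(\alpha,2J+2).\tag{6}$$

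*Remark 1.* (i) Theorem 2 concerns the mean of the estimator itself, with no preliminary linear or quadratic approximation. (ii) Only one derivative of $g$ is used, however large $\alpha$ is. (iii) The remainder has exponent $\alpha/d$, not $(\alpha-1)/d$, because the proof integrates by parts. This accounts for one of the derivatives of $f$ that we save relative to CCJ.

### 3.2 Asymptotic Normality With Any Number of Neighbors

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) Asymptotic normality: There are nonrandom matrices $\Omega_n$ and constants $0<c\le C$ such that $c\,\tau_nI_d\le\Omega_n\le\{C\tau_n+o(1)\}I_d$ for large $n$ and, with $\Sigma_n=\Sigma+\Omega_n$,*
$$\Sigma_n^{-1/2}\sqrt n\,(\tilde\theta_n-\mathbb E[\tilde\theta_n])\to_d\mathcal N(0,I_d).$$

*(b) Asymptotic linearity: The expansion*
$$\tilde\theta_n-\mathbb E[\tilde\theta_n]=\frac1n\sum_{i=1}^n\psi(z_i)+o_p(n^{-1/2})$$
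*holds if and only if $\tau_n\to0$, that is, $k/n^{2/(d+2)}\to\infty$.*

Severe undersmoothing therefore raises the variance of $\tilde\theta_n$ without shifting its center. This is the behavior of the density-weighted estimator, which is linear in $\hat f$. It holds here although $\tilde\theta_n$ is nonlinear in $\hat f$. For bounded $k$, the stochastic error is of order $n^{1/d-1/2}$, which approaches the parametric order as $d$ grows.

*Remark 2.* (i) Theorem 3 needs only $S=2$. (ii) For bounded $k$, the first step cannot be expanded around the truth. The proof instead centers each summand with respect to its own observation and bounds the effect of deleting one or two others.

### 3.3 Standard Errors

Write $\tilde\theta_n=n^{-1}\sum_i\zeta_i$, where
$$\zeta_i=y_i\Big[-\nabla w(x_i)+w(x_i)\sum_m\omega_m\hat\ell_i(m)\Big].$$
Let $\zeta_i^{(j)}$ and $\zeta_i^{(jl)}$ be the same quantity after deleting observation $j$, or observations $j$ and $l$, with the weights unchanged. For distinct $i,j,l$, define
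$$D_{i,j}=\zeta_i-\zeta_i^{(j)},\qquad D_{i,jl}=\zeta_i-\zeta_i^{(j)}-\zeta_i^{(l)}+\zeta_i^{(jl)}.$$
The usual jackknife pseudo-value is $\vartheta_i=\zeta_i+\sum_{j\ne i}D_{j,i}$. We propose
$$\hat\Sigma_n=\frac1n\sum_{i=1}^n\big[(\vartheta_i-\tilde\theta_n)(\vartheta_i-\tilde\theta_n)'-Q_i\big],$$
where
$$Q_i=\sum_{j\ne i}D_{i,j}(D_{i,j}+D_{j,i})'+\sum_{j\ne i}\ \sum_{l\ne i,j}D_{i,jl}D_{j,il}'.$$
Computing $\hat\Sigma_n$ requires only the $k+2$ nearest neighbors of each observation.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $S>2$. Then $\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}\to_pI_d$.*

The estimator $\tilde\theta_n$ is not a U-statistic of fixed order, so one might expect the jackknife variance to need corrections of every order. Two suffice because of the exact identity (A.13) in the Appendix.

### 3.4 Tuning Parameter Choices

Weights of any order are available.

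**Lemma 1.** *For each $J\ge0$ and every $k\ge J+1$, there are weights of order $J$ that satisfy Assumption 2(b) and (c), with a constant depending only on $J$ and $d$.*

For example, with $k=2$ and $J=1$, the weights are $\omega_1=1+d/2$ and $\omega_2=-d/2$. Combining the preceding results gives the following.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $S>2$, the weights have order $J$, and $P=\min(\alpha,2J+2)$.*

*(a) If $nh_n^{2P}/(1+\tau_n)\to0$, then*
$$\hat\Sigma_n^{-1/2}\sqrt n\,(\tilde\theta_n-\theta)\to_d\mathcal N(0,I_d).\tag{7}$$

*(b) If $\alpha>d/2-1$ and $k=J+1=\lfloor(d+2)/4\rfloor$, then (7) holds and $\tilde\theta_n-\theta=O_p(n^{1/d-1/2})$. For $d\le5$, this estimator is $\hat\theta_n(1)$. If $d\ge6$, $\alpha>2$, and $\mathcal B_1\ne0$, then (7) fails for $\hat\theta_n(1)$.*

*(c) If $P>d/2+1$, there are sequences with $k/n^{2/(d+2)}\to\infty$ and $k/n^{1-d/(2P)}\to0$. For these, (7) holds and $\tilde\theta_n-\theta=n^{-1}\sum_i\psi(z_i)+o_p(n^{-1/2})$.*

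The condition in (a) is only an upper bound on $k$. Once the weights have the required order, choosing $k$ too small costs precision but not validity. Table 1 compares the sufficient conditions.

**Table 1.** Sufficient conditions for inference on $\theta$ when $d\ge3$ (logarithmic factors omitted)

| Procedure | Observations per window | Smoothness of $f$ |
|---|---|---|
| Kernel plug-in, efficient (CCJ, Theorem 1) | $\gg n^{1/2}$ | $>d+1$ |
| Kernel jackknife, efficient (CCJ, Theorem 3) | $\gg n^{(d+2)/(3d+2)}$ | $>(3d+6)/4$ |
| $\tilde\theta_n$, efficient | $\gg n^{2/(d+2)}$ | $>d/2+1$ |
| $\tilde\theta_n$, valid at the rate $n^{1/d-1/2}$ | $\lfloor(d+2)/4\rfloor$ | $>\max(1,d/2-1)$ |

## 4. CONCLUSION

For weighted average derivatives, a noisy first step need not produce a small bandwidth bias. The bias found by CCJ disappears when all windows hold the same number of observations. A generalized jackknife across neighbors then controls smoothing bias, and one standard error is valid from a single neighbor through the efficient range.

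The distributional results are pointwise in the data-generating process, and they assume $d\ge3$, fixed trimming, and a nonrandom $k$. We have not shown that the smoothness conditions are necessary for other estimators, and we have not studied finite-sample performance. The bias argument uses the fact that the density enters through $\nabla\log f$, so it does not extend automatically to other two-step estimators.

## APPENDIX A: PROOFS

Below, $c$ and $C$ are positive constants that do not depend on $n$, $m$, or the location $x$. We write $\|\cdot\|_p$ for the $L^p$ norm, $B$ for the unit ball, and UI for "uniformly integrable over $n$."

We use the Efron–Stein (1981) inequality in the following form. If $H$ is a function of independent observations and $H_j$ does not involve the $j$th, then $\mathbb E\|H-\mathbb EH\|^2\le\sum_j\mathbb E\|H-H_j\|^2$.

Fix $\rho\in(0,1]$ so that, whenever $x\in\mathcal W$ and $\|\bar x-x\|\le\rho$, the point $\bar x$ lies in the neighborhood of Assumption 1(b) and $|f(\bar x)/f(x)-1|\le1/2$.

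For a finite set $\mathcal X$, let $X_m(x)$ be its $m$th closest point to $x$, at distance $R_m(x)$. In probability statements, $\mathcal X$ consists of between $n-3$ and $n-1$ independent draws from $f$, so ties have probability zero. Let $F_x(r)=\mathbb P[\|x_1-x\|\le r]$. Then $U_m=F_x(R_m(x))$ is a uniform order statistic. For fixed $a>-1$,
$$\mathbb E[U_m^a]=\frac{\Gamma(m+a)\,\Gamma(|\mathcal X|+1)}{\Gamma(m)\,\Gamma(|\mathcal X|+1+a)}\le C(m/n)^a.\tag{A.1}$$
Because $U_m\le CR_m(x)^d$ and $d\ge3$,
$$\|R_m(x)^{-1}\|_{5/2}\le C(n/m)^{1/d}.\tag{A.2}$$

Let $\xi_r(u)=d\,u\|u\|^{-2}\mathbf 1\{\|u\|\le r\}$ and $q=\nabla(we)$. The function $q$ is continuous, vanishes outside $\mathcal W$, and integrates to zero. The function $R_m$ is Lipschitz, with gradient $(x-X_m(x))/R_m(x)$ almost everywhere. Integrate by parts with $R_m$ clipped to $[\epsilon,\rho]$ and let $\epsilon\to0$. This gives
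$$\int w(x)e(x)\,\xi_\rho(x-X_m(x))\,dx=-d\int q(x)\log(R_m(x)\wedge\rho)\,dx.\tag{A.3}$$

### A.1 Useful Lemmas

In this subsection, Assumptions 1 and 2 hold and $n$ is large. Write $h=h_n$ and $\kappa_n^2=1+\tau_n$, and note that $\kappa_n^2=o(n)$. Assumption 2(c) and $d\ge3$ give
$$|\omega_{m+1}-\omega_m|\le \frac C{k^2},\qquad|\omega_m|\le \frac Ck,\qquad \frac1{k^2}\sum_{m\le k+1}\Big(\frac nm\Big)^{2/d}\le C\tau_n.\tag{A.4}$$
For $x\in\mathcal W$ and $th\le\rho$, the number of points within $th$ of $x$ is binomial with mean at least $ckt^d$. By Chernoff's bound, there is a constant $t_0$ such that
$$\mathbb P[R_{k+2}(x)>th]\le\exp(-ckt^d),\qquad t_0\le t\le\rho/h.\tag{A.5}$$

Take $t=\rho/h$. Discarding neighbors farther than $\rho$ then alters $\tilde\theta_n$ and $\hat\Sigma_n$ with probability at most $n\exp(-cn)$. It alters $\mathbb E[\tilde\theta_n]$ by $O(\exp(-cn))$, because each discarded score is bounded by $d/\rho$. In the lemmas and in the proofs of Theorems 3 and 4, we may therefore work with
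$$\hat\ell(x;\mathcal X)=\sum_m\omega_m\xi_\rho(x-X_m(x)),\qquad \zeta(z;\mathcal X)=y[-\nabla w(x)+w(x)\hat\ell(x;\mathcal X)].$$
Thus $\zeta_i=\zeta(z_i;\mathcal X_{-i})$, where $\mathcal X_{-i}=\{x_j:j\ne i\}$. For any function of such a set, $\Delta_j$ denotes its value minus its value after $x_j$ is removed. In particular, $D_{i,j}=\Delta_j\zeta_i$ and $D_{i,jl}=\Delta_j\Delta_l\zeta_i$.

The first lemma describes the estimated score.

**Lemma A-1.** *Uniformly in $x\in\mathcal W$ and unit vectors $a$,*
$$\mathbb E[\hat\ell(x;\mathcal X)]=\ell(x)+o(1),\qquad\|\hat\ell(x;\mathcal X)-\ell(x)\|_{5/2}^2\le C\tau_n+o(1),\qquad\mathbb V[a'\hat\ell(x;\mathcal X)]\ge c\tau_n.$$

*Proof.* Given all the radii, the directions $u_m=(X_m-x)/R_m$ are independent, with densities on the sphere proportional to $f(x+R_mu)$. The average of $uu'$ over the sphere is $I_d/d$. Hence the conditional mean of $\xi_\rho(x-X_m)$ is $\ell(x)+O((R_m\wedge\rho)^{\min(\alpha-1,1)})$; for $R_m>\rho$ this bound is trivial. Since $\sum_m\omega_m=1$, (A.4) and (A.5) show that the conditional mean of $\hat\ell$ converges to $\ell(x)$ in $L^{5/2}$.

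For the conditionally centered part, apply the Marcinkiewicz–Zygmund inequality given the radii, and then Minkowski's inequality. Its squared $L^{5/2}$ norm is at most $C\sum_m\omega_m^2\|R_m^{-1}\|_{5/2}^2\le C\tau_n$.

Finally, the event $R_k\le t_0h$ has probability bounded away from zero. On it, each $u_m$ with $m\le k$ has density at least $1/3$ relative to the uniform law. The conditional variance of $a'\hat\ell$ is then at least $ch^{-2}\sum_m\omega_m^2\ge c/(kh^2)$. ∎

The second lemma bounds the effect of deletions. Let $Y_i=|w(x_i)y_i|$ and $r_{ij}=\|x_i-x_j\|$. Let $\mathcal K_i$ index those of the $k+1$ nearest neighbors of $x_i$ that lie within $\rho$ of it.

**Lemma A-2.** *We have*
$$\|D_{i,j}\|\le\frac{CY_i\mathbf 1\{j\in\mathcal K_i\}}{k\,r_{ij}},\qquad\|D_{i,jl}\|\le\frac{CY_i\mathbf 1\{j,l\in\mathcal K_i\}}{k^2\max(r_{ij},r_{il})}.\tag{A.6}$$
*For $2\le p\le\min(S,5/2)$,*
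$$n\,\mathbb E[\|D_{2,1}\|^p\,|\,z_1]\le C\tau_n^{p/2},\qquad n^2\,\mathbb E\|D_{1,23}\|^2\le C\tau_n/k.\tag{A.7}$$

*Proof.* Insert into $\mathcal X$ a point $\bar x$ that takes rank $m_0$ as seen from $x$. The change in $\hat\ell(x;\mathcal X)$ is
$$\omega_{m_0}\xi_\rho(x-\bar x)+\sum_{m\ge m_0}(\omega_{m+1}-\omega_m)\xi_\rho(x-X_m).$$
The second difference with respect to $\bar x$ and a point closer to $x$ is
$$(\omega_{m_0+1}-\omega_{m_0})\xi_\rho(x-\bar x)+\sum_{m\ge m_0}(\omega_{m+2}-2\omega_{m+1}+\omega_m)\xi_\rho(x-X_m).$$
Both vanish if $m_0>k$ or $\|x-\bar x\|>\rho$. Every $\xi_\rho$ in them has norm at most $d/\|x-\bar x\|$. Now (A.6) follows from (A.4) and Assumption 2(c).

By (A.5) and (A.6), and because $p<d$,
$$\mathbb E[\|D_{2,1}\|^p|z_1]\le Ck^{-p}\int\|u\|^{-p}\exp(-c\|u/h\|^d)\,du\le Ck^{-p}h^{d-p}\le C\tau_n^{p/2}/n.$$
Also,
$$\mathbb E\sum_{j,l}\|D_{1,jl}\|^2\le Ck^{-3}\sum_{m\le k+1}(n/m)^{2/d}\le C\tau_n/k.$$
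Exchangeability gives the second bound in (A.7). ∎

The third lemma identifies the adjustment term of the influence function. Let $G(\mathcal X)=\mathbb E[\zeta(z;\mathcal X)|\mathcal X]$ for an independent $z$. Let $\delta=q/f$ on $\mathcal W$ and $\delta=0$ elsewhere. Then $\mathbb E[\delta(x)]=0$ and $\psi(z)=ys(x)-\theta+\delta(x)$.

**Lemma A-3.** *Let $x_0$ be a further independent draw from $f$. Then*
$$\big\|n\{G(\mathcal X\cup\{x_0\})-G(\mathcal X)\}-\delta(x_0)\big\|_2$$
*is both $O(1)$ and $o(\kappa_n)$.*

*Proof.* Let $N(x,r)$ count the points of $\mathcal X$ within $r$ of $x$. Then
$$\sum_m\omega_m\log(R_m(x)\wedge\rho)=\log\rho-\int_0^\rho\sum_{m\le N(x,r)}\omega_m\,\frac{dr}r.$$
Inserting $x_0$ adds $\omega_{N(x,r)+1}\mathbf 1\{\|x-x_0\|\le r\}$ to the inner sum. Use (A.3), and substitute $r=ht$ and $x=x_0+htu$, to obtain
$$n\{G(\mathcal X\cup\{x_0\})-G(\mathcal X)\}=d\int_0^{\rho/h}\!\!\int_Bq(x_0+htu)\,k\omega_{N(x_0+htu,\,ht)+1}\,t^{d-1}\,du\,dt.$$
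The integrand vanishes unless $x_0+htu\in\mathcal W$ and $N<k$. By (A.4) and (A.5), its $L^2$ norm given $x_0$ is at most $Ct^{d-1}\exp(-ct^d)$. Minkowski's inequality gives the $O(1)$ bound.

For the other claim, pass to subsequences along which $k$ is bounded or $k\to\infty$. In the first case $\kappa_n\to\infty$, and the $O(1)$ bound suffices.

In the second case, fix $t$, $u$, and $x_0\in\mathcal W$. Then $N(x_0+htu,ht)/k\to_pV_df(x_0)t^d$. By (A.4) and continuity of $q$, the integrand differs by $o(1)$ in $L^2$ from
$$q(x_0)\,k\omega_{\lfloor kV_df(x_0)t^d\rfloor+1}\,t^{d-1}.$$
This function is uniformly bounded and has uniformly bounded support in $t$. Its integral over $u\in B$ and $t>0$, multiplied by $d$, equals $q(x_0)\sum_m\omega_m/f(x_0)=\delta(x_0)$. For $x_0\notin\mathcal W$, the integrand is eventually zero. Minkowski's inequality and dominated convergence show that the norm in the lemma tends to zero. ∎

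The last lemma is a covariance identity.

**Lemma A-4.** *Suppose $a(z;\mathcal X)$ has mean zero in $z$ for each $\mathcal X$. Let $a_i=a(z_i;\mathcal X_{-i})$, and suppose $a_1$ and $\Delta_2a_1$ are square integrable. Then $\mathbb E[a_1a_2']=\mathbb E[\Delta_2a_1(\Delta_1a_2)']$. In particular,*
$$\mathbb E\Big\|\sum_ia_i\Big\|^2\le n\,\mathbb E\|a_1\|^2+n^2\,\mathbb E\|\Delta_2a_1\|^2.$$

*Proof.* The vector $a_2-\Delta_1a_2$ does not involve $z_1$, while $a_1$ has mean zero given the other observations. Hence $\mathbb E[a_1a_2']=\mathbb E[a_1(\Delta_1a_2)']$. Likewise, $a_1-\Delta_2a_1$ does not involve $z_2$, while $\Delta_1a_2$ has mean zero given the observations other than $z_2$. This proves the identity. The inequality follows from Cauchy–Schwarz. ∎

### A.2 Proof of Theorems 1 and 2 and Lemma 1

*Theorem 1.* Write $b=b_n$. For $x\in\mathcal W$, conditioning on the number of points in the window gives
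$$\mathbb E[\hat\ell_1|x_1=x]=\sum_{m\ge1}\binom{n-1}m b^{dm}\{1-F_x(b)\}^{n-1-m}\int_{B^m}\Lambda(\{u_1,\dots,u_m\})\,\frac{\prod_{j}f(x+bu_j)-f(x)^m}{b}\,du.$$
Subtracting $f(x)^m$ is permitted because $\Lambda$ is odd. The ratio converges to $-f(x)^m(\sum_ju_j)'\ell(x)$. The $m$th term is bounded by $m^2C^m/m!$, uniformly in $x$. By dominated convergence, the conditional mean is bounded and converges to $A(\lambda f(x))\ell(x)$, where
$$A(t)=-\exp(-V_dt)\sum_{m\ge1}\frac{t^m}{m!}\int_{B^m}\Lambda(\{u_1,\dots,u_m\})\Big(\sum_ju_j\Big)'du.$$
This function is entire and vanishes at zero. The mean of (1) therefore converges to the stated limit.

Let $N$ count the observations within $2b$ of $x_1$. Deleting observation 1 changes the sum in (1) by at most
$$|y_1|\,\|\nabla w(x_1)\|+Cb^{-1}N\sum_{j:\,\|x_j-x_1\|\le b}|w(x_j)y_j|.$$
Each moment of $N$ is bounded. By Efron–Stein, the variance of (1) is $O(1/(nb^2))$, which tends to zero because $d\ge3$.

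The limit differs from $\theta$ by $-\int gw\{A(\lambda f)-I_d\}\nabla f\,dx$. The entire function $\det(A(t)-I_d)$ is nonzero at $t=0$, so its zeros are isolated. On the nonempty open set where $w\nabla f\ne0$, the values of $f$ contain an interval. Hence the continuous function $w\{A(\lambda f)-I_d\}\nabla f$ is nonzero at some point. Take $g$ to be a smooth bump concentrated near that point. ∎

*Theorem 2.* For $x\in\mathcal W$ and $r\le\rho$, Taylor's theorem and the symmetry of the ball give
$$F_x(r)=V_df(x)\,r^d\,E_x(r),\qquad E_x(r)=1+\sum_{1\le\nu<\alpha/2}a_\nu(x)r^{2\nu}+O(r^\alpha).$$
The $a_\nu$ are bounded, and $1/2\le E_x(r)\le3/2$. When $\alpha>2$, $a_1=\operatorname{tr}\nabla^2f/\{2(d+2)f\}$.

Put $t=\{F_x(r)/(V_df(x))\}^{1/d}$, so that $r^2=t^2E_x(r)^{-2/d}$. Substituting this relation into itself finitely many times expresses $\log E_x(r)$ as a polynomial in $t^2$ plus $O(t^\alpha)$. The polynomial has bounded coefficients and no constant term. On the event $R_m(x)\le\rho$, we obtain
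$$d\log(R_m(x)\wedge\rho)=\log U_m-\log(V_df(x))-\sum_{1\le\nu<\alpha/2}\beta_\nu(x)U_m^{2\nu/d}+O(U_m^{\alpha/d}),\tag{A.8}$$
with bounded $\beta_\nu$ and $\beta_1=a_1(V_df)^{-2/d}$. On the event $R_m(x)>\rho$, we have $U_m\ge c$ and all terms are bounded, so (A.8) holds there too.

Discarding neighbors beyond $\rho$ changes $\mathbb E[\hat\theta_n(m)]$ by at most $C\,\mathbb P[U_m\ge c]\le C\,\mathbb E[U_m^{\alpha/d}]$. Up to this error, (A.3) with $|\mathcal X|=n-1$ gives
$$\mathbb E[\hat\theta_n(m)]=-\int e\nabla w\,dx-\int q(x)\,\mathbb E[d\log(R_m(x)\wedge\rho)]\,dx.$$
Insert (A.8). The term $\mathbb E[\log U_m]-\log V_d$ does not depend on $x$, so it integrates to zero against $q$. Next,
$$-\int e\nabla w\,dx+\int q\log f\,dx=\mathbb E[ys(x)]=\theta.$$
The theorem follows from (A.1), with $\mathcal B_\nu=\int q\beta_\nu\,dx$. ∎

*Lemma 1.* Try $\omega_m=k^{-1}\varphi(m/(k+1))$, where $\varphi(t)=(1-t)_+\sum_{j=0}^Jc_jt^j$. The derivative of $\varphi$ has bounded variation, so Assumption 2(c) holds if the $c_j$ are bounded.

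Multiply the $\nu$th equation of (5) by $k^{-2\nu/d}$, and treat $\sum_m\omega_m=1$ as the equation for $\nu=0$. As $k\to\infty$, the matrix of this linear system for $(c_j)$ converges to the matrix with entries $\int_0^1(1-t)t^{j+2\nu/d}dt$.

The limit is nonsingular. Otherwise, some nonzero polynomial of degree at most $J$ would be orthogonal, with weight $1-t$, to all polynomials in $t^{2/d}$ of degree at most $J$. But one of the latter has exactly the same sign changes in $(0,1)$, which is a contradiction. Hence bounded solutions exist for all large $k$.

For the finitely many remaining $k\ge J+1$, use only the first $J+1$ weights. The ratio $\Gamma(m+a)/\Gamma(m)$ is $\Gamma(1+a)$ times a polynomial in $a$ of exact degree $m-1$. The system is therefore equivalent to a Vandermonde system at the distinct points $a=2\nu/d$, and it has a solution. ∎

### A.3 Proof of Theorem 3

*Step 1: Representation.* Let $G_i=G(\mathcal X_{-i})$. By Lemma A-3 and Efron–Stein,
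$$\Big\|G_i-\mathbb E[G_i]-\frac1n\sum_{j\ne i}\delta(x_j)\Big\|_2=o(\kappa_n/\sqrt n).$$
By Theorem 2, $\mathbb E[G_i]=\mathbb E[\tilde\theta_n]\to\theta$. Hence $\|G_i-\theta\|_2\to0$, and
$$\sqrt n(\tilde\theta_n-\mathbb E[\tilde\theta_n])=\frac1{\sqrt n}\sum_iv_i+o_p(\kappa_n),\qquad v_i=\zeta_i-G_i+\delta(x_i).\tag{A.9}$$
Write $v_i=\psi(z_i)+\varepsilon_i$, where
$$\varepsilon_i=y_iw(x_i)\{\hat\ell(x_i;\mathcal X_{-i})-\ell(x_i)\}-(G_i-\theta).$$
Lemma A-4 applies to both $v_i$ and $\varepsilon_i$. Their differences $\Delta_jv_i=\Delta_j\varepsilon_i$ and $\Delta_j\Delta_lv_i$ are $D_{i,j}$ and $D_{i,jl}$, centered with respect to $z_i$. So their second moments are at most those of $D_{i,j}$ and $D_{i,jl}$.

*Step 2: Variance.* Define $\Omega_n=\mathbb V[n^{-1/2}\sum_i\varepsilon_i]$. Lemmas A-1, A-2, and A-4 give $\operatorname{tr}\Omega_n\le C\tau_n+o(1)$. For a unit vector $a$, conditioning on all covariates and using Lemma A-1 gives
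$$a'\Omega_na\ge\mathbb E\big[w(x_1)^2\sigma^2(x_1)\{a'\hat\ell(x_1;\mathcal X_{-1})-a'\ell(x_1)\}^2\big]\ge c\tau_n.$$
For $j\ne i$, we have $\mathbb E[\psi(z_j)\varepsilon_i']=0$. Also $\mathbb E[\psi(z_1)\varepsilon_1']\to0$, because $\mathbb E[\varepsilon_1|z_1]\to0$ in $L^2$ by Lemma A-1. Thus
$$\mathbb V\Big[n^{-1/2}\sum_iv_i\Big]=\Sigma_n+o(1),\qquad c\kappa_n^2I_d\le\Sigma_n\le C\kappa_n^2I_d.\tag{A.10}$$

*Step 3: The effect of one observation.* Let $W_i=\sum_{j\ne i}\Delta_iv_j$ and $T_i=v_i+W_i$. Then $\sum_jv_j-T_i$ does not involve $z_i$. Apply Lemma A-4 to $\Delta_1v_2,\dots,\Delta_1v_n$ conditionally on $z_1$. With (A.7), this gives $\mathbb E\|W_1\|^2\le C\tau_n$, so $\|T_1\|_2\le C\kappa_n$.

By Lemma A-3, $\|\sum_{j\ne1}\Delta_1G_j-\delta(x_1)\|_2=o(\kappa_n)$. Therefore
$$\|v_1-\{\zeta_1-\theta+\delta(x_1)\}\|_2=o(1),\qquad\|T_1-(\vartheta_1-\theta)\|_2=o(\kappa_n).\tag{A.11}$$

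Next, $\|v_1\|^2/\kappa_n^2$ is UI. It suffices to check this for $Y_1^2\|\hat\ell(x_1;\mathcal X_{-1})\|^2/\kappa_n^2$. By Lemma A-1, its part on $\{Y_1\le L\}$ is bounded in $L^{5/4}$. The rest has mean at most $C\,\mathbb E[Y_1^2\mathbf 1\{Y_1>L\}]$, which tends to zero as $L\to\infty$.

By Cauchy–Schwarz, $\|v_1\|\|T_1\|/\kappa_n^2$ is UI as well. By (A.11), $v_iT_i'/\kappa_n^2$ differs by $o(1)$ in $L^1$ from a function of $(z_i,\zeta_i,\vartheta_i)$. Lemma B-1 yields
$$\mathbb E\Big\|\frac1n\sum_iv_iT_i'-\mathbb E[v_1T_1']\Big\|=o(\kappa_n^2).\tag{A.12}$$
Moreover, $\mathbb E[v_1T_1']=\mathbb E[v_1\sum_jv_j']=\mathbb V[n^{-1/2}\sum_iv_i]$.

*Step 4: Normality.* Take any sequence of unit vectors $a_n$, and let $\varsigma_n^2=\mathbb V[n^{-1/2}\sum_ia_n'v_i]$. By (A.10), $\varsigma_n$ is of exact order $\kappa_n$. Put $\bar v_i=a_n'v_i/\varsigma_n$, $\bar T_i=a_n'T_i/\varsigma_n$, and $Z=n^{-1/2}\sum_i\bar v_i$.

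Let $\phi$ be bounded with two bounded derivatives. Since $Z-\bar T_i/\sqrt n$ does not involve $z_i$,
$$\begin{aligned}\mathbb E[Z\phi(Z)]&=\frac1{\sqrt n}\sum_i\mathbb E\big[\bar v_i\{\phi(Z)-\phi(Z-\bar T_i/\sqrt n)\}\big]\\&=\mathbb E\Big[\phi'(Z)\,\frac1n\sum_i\bar v_i\bar T_i\Big]+O\Big(\mathbb E\big[|\bar v_1\bar T_1|\min(1,|\bar T_1|/\sqrt n)\big]\Big).\end{aligned}$$
The remainder tends to zero because $\bar v_1\bar T_1$ is UI and $\bar T_1=O_p(1)$. By (A.12), $\mathbb E[Z\phi(Z)-\phi'(Z)]\to0$.

Since $\mathbb E[Z^2]=1$, the laws of $Z$ are tight and every weak limit satisfies $\mathbb E[Z\phi(Z)]=\mathbb E[\phi'(Z)]$. Taking sines and cosines shows that its characteristic function solves $\chi'(t)=-t\chi(t)$. So every limit is standard normal. Part (a) follows from (A.9), (A.10), and the Cramér–Wold device.

*Step 5: Part (b).* If $\tau_n\to0$, then $\Omega_n\to0$, and (A.9) gives the expansion.

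Otherwise $\tau_n\ge c$ along a subsequence, and there $\Omega_n\ge c\kappa_n^2I_d$. Steps 3 and 4 then apply with $v_i$ and $T_i$ replaced by $v_i-\psi(z_i)$ and $T_i-\psi(z_i)$. Along that subsequence,
$$\Omega_n^{-1/2}\Big\{\sqrt n(\tilde\theta_n-\mathbb E[\tilde\theta_n])-n^{-1/2}\sum_i\psi(z_i)\Big\}\to_d\mathcal N(0,I_d).$$
The expression in braces is therefore not $o_p(1)$. ∎

### A.4 Proof of Theorem 4 and Corollary 1

Let $p=\min(S,5/2)>2$. By (A.10), it suffices to show that $\hat\Sigma_n=\Sigma_n+o_p(\kappa_n^2)$. We may assume that $k$ is bounded or that $k\to\infty$.

*Step 1: The mean.* Let $M_n=(n-1)\mathbb E[\Delta_2v_1(\Delta_1v_2)']$, which is symmetric by exchangeability. Lemma A-4 and its proof give
$$\mathbb V\Big[n^{-1/2}\sum_iv_i\Big]=\mathbb E[v_1v_1']+M_n,\qquad\mathbb E[v_1W_1']=M_n.$$
Apply the lemma to $W_1$ conditionally on $z_1$, and relabel the indices. Expanding $T_1=v_1+W_1$ then gives the exact identity
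$$\begin{aligned}\mathbb E[T_1T_1']-\mathbb V\Big[n^{-1/2}\sum_iv_i\Big]={}&(n-1)\,\mathbb E[\Delta_2v_1(\Delta_2v_1+\Delta_1v_2)']\\&+(n-1)(n-2)\,\mathbb E[\Delta_2\Delta_3v_1(\Delta_1\Delta_3v_2)'].\end{aligned}\tag{A.13}$$

Replacing $v$ by $\zeta$ turns the right side into $\mathbb E[Q_1]$. The replacement costs $o(\kappa_n^2)$, by Cauchy–Schwarz and the bounds
$$\|D_{1,2}\|_2\le \frac{C\kappa_n}{\sqrt n},\qquad\|\Delta_2G_1\|_2\le \frac Cn,\qquad\|D_{1,23}\|_2\le \frac{C\kappa_n}n,\qquad\|\Delta_2\Delta_3G_1\|_2=o\Big(\frac{\kappa_n}n\Big).$$
These follow from Lemmas A-2 and A-3. For the last, $n\Delta_2G_1$ is within $o(\kappa_n)$ of $\delta(x_2)$ in $L^2$ whether or not $x_3$ is present. With (A.10) and (A.11), we conclude that
$$\mathbb E[(\vartheta_1-\theta)(\vartheta_1-\theta)'-Q_1]=\Sigma_n+o(\kappa_n^2).\tag{A.14}$$

*Step 2: $Q_1/\kappa_n^2$ is UI.* By (A.6),
$$\|Q_1\|\le Ck^{-2}\sum_{j\in\mathcal K_1}Y_1(Y_1+Y_j)\,r_{1j}^{-2}.$$
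Index the sum by rank, apply Minkowski's inequality, and condition on the covariates. Then (A.2) and (A.4) give $\|Q_1\|_{p/2}\le C\tau_n$.

*Step 3: $\|\vartheta_1-\theta\|^2/\kappa_n^2$ is UI.* Suppose first that $k$ is bounded. By the cone-covering lemma of Stone (1977), a point is among the $k+1$ nearest neighbors of at most $\gamma_d(k+1)$ others, where $\gamma_d$ depends only on $d$. So boundedly many $D_{j,1}$ are nonzero, and
$$\mathbb E\Big\|\sum_{j\ne1}D_{j,1}\Big\|^p\le Cn\,\mathbb E\|D_{2,1}\|^p\le C\kappa_n^p.$$
Also $\|\zeta_1\|_p\le C\kappa_n$ by Lemma A-1, which proves the claim in this case.

Now suppose $k\to\infty$. By (A.11), it is enough to show that $\|W_1\|^2/\kappa_n^2$ is UI. Let
$$\pi_j=\mathbb E[\Delta_1v_j|z_1,z_j]=\mathbb E[D_{j,1}|z_1,z_j]-\mathbb E[D_{j,1}|z_1].$$
Given $z_1$, the $\pi_j$ are iid with mean zero. Rosenthal's inequality and (A.7) give $\mathbb E\|\sum_{j\ne1}\pi_j\|^p\le C\tau_n^{p/2}$.

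By Efron–Stein given $(z_1,z_2)$, we have $\mathbb E\|\Delta_1v_2-\pi_2\|^2\le n\,\mathbb E\|D_{2,13}\|^2$. Apply Lemma A-4 to $\Delta_1v_j-\pi_j$ conditionally on $z_1$, treating $\pi_j$ as a fixed function of $(z_1,z_j)$. This gives
$$\mathbb E\Big\|W_1-\sum_{j\ne1}\pi_j\Big\|^2\le2n^2\,\mathbb E\|D_{2,13}\|^2\le C\tau_n/k=o(\kappa_n^2),$$
which proves the claim.

*Step 4: Conclusion.* By Steps 2 and 3, Lemma B-1, and (A.14),
$$\frac1n\sum_i[(\vartheta_i-\theta)(\vartheta_i-\theta)'-Q_i]=\Sigma_n+o_p(\kappa_n^2).$$
Theorems 2 and 3 give $\tilde\theta_n\to_p\theta$, and $n^{-1}\sum_i\|\vartheta_i-\theta\|=O_p(\kappa_n)$. Replacing $\theta$ by $\tilde\theta_n$ therefore changes the left side by $o_p(\kappa_n^2)$. This proves Theorem 4. ∎

*Corollary 1.* By (6), the standardized bias is $O(\sqrt n\,h_n^P/\kappa_n)$. Theorems 3 and 4 then give (a).

For fixed $k$, this bound is of order $n^{(d/2-1-P)/d}$. Since $2\lfloor(d+2)/4\rfloor>d/2-1$, the first claim of (b) follows. If $k=1$, $\alpha>2$, and $\mathcal B_1\ne0$, Theorem 2 and (A.10) show that the standardized bias is of exact order $n^{1/2-3/d}$. It does not vanish when $d\ge6$, so (7) fails.

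In (c), $2/(d+2)<1-d/(2P)$ exactly when $P>d/2+1$. The two conditions on $k$ say that $\tau_n\to0$ and $nh_n^{2P}\to0$. Apply (a), (6), and Theorem 3(b). ∎

## APPENDIX B: A LAW OF LARGE NUMBERS FOR NEIGHBORHOOD STATISTICS

The following result requires only $k/n\to0$. It uses the truncated statistics of Section A.1 and, from that section, only the bound (A.5).

**Lemma B-1.** *Suppose Assumptions 1 and 2 hold. Let $\eta_i=\phi_n(z_i,\zeta_i,\vartheta_i,Q_i)$ for measurable real functions $\phi_n$, and suppose $\eta_1$ is UI. Then $\mathbb E|n^{-1}\sum_i\eta_i-\mathbb E[\eta_1]|\to0$.*

*Proof.* By truncation, we may assume that the $\phi_n$ are uniformly bounded. Fix $M\ge t_0$, take $n$ so large that $Mh\le\rho$, and let $\eta_i^M$ be $\eta_i$ computed with $\xi_{Mh}$ in place of $\xi_\rho$.

If $x_1$ is not among the $k+1$ nearest neighbors of $x_j$, then $D_{j,1}$ and all $D_{j,1l}$ vanish in both versions. So $\eta_1\ne\eta_1^M$ requires an index $j$ with $x_j\in\mathcal W$ and $R_{k+2}(x_j)>Mh$ (computed from $\mathcal X_{-j}$), such that either $j=1$ or $x_1$ is among the $k+1$ nearest neighbors of $x_j$. By exchangeability and (A.5),
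$$\mathbb P[\eta_1\ne\eta_1^M]\le(k+2)\exp(-ckM^d).$$
This tends to zero as $M\to\infty$, uniformly in $k$. It therefore suffices to show that $\operatorname{Cov}(\eta_1^M,\eta_2^M)\to0$ for fixed $M$.

The statistic $\eta_i^M$ is a function of $z_i$ and the unordered set of observations whose covariates lie within $2Mh$ of $x_i$. Condition on $z_1,z_2$ with $\|x_1-x_2\|>4Mh$, an event whose probability tends to one. The two balls are then disjoint, and their union has probability $\mu\le CM^dk/n$.

The number of other observations in the union is binomial with parameters $n-2$ and $\mu$. Its total variation distance from the Poisson law with the same mean is at most $\mu$ (Barbour and Hall 1984, Theorem 1). With a Poisson count, the observations in the two balls form independent Poisson processes.

Let $\bar\eta_n(z_i)$ be the conditional mean of $\eta_i^M$ under the Poisson law; it depends only on $z_i$. Since $\mu\to0$ uniformly,
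$$\mathbb E[\eta_1^M\eta_2^M]=\mathbb E[\bar\eta_n(z_1)]^2+o(1),\qquad\mathbb E[\eta_1^M]=\mathbb E[\bar\eta_n(z_1)]+o(1).$$
The covariance therefore tends to zero. ∎
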